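# Bayesian two-step estimation when the trajectory does not identify the differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian two-step method for ordinary differential equations (ODEs) draws a curve from a spline posterior and picks the parameter whose vector field best matches the derivative of that curve. Its theory assumes that the observed trajectory determines the parameter. This can fail at steady states, on periodic orbits and for sparse linear systems. We find what the posterior does in such cases. Among the parameters that fit the trajectory exactly, it maximizes a Gaussian functional of the curl of the vector field. It breaks ties by bringing the Jacobian as close as possible to $-q'/(2q)$ times the identity, where $q$ is the density of the sampling times. The posterior of an unidentified parameter can therefore be asymptotically normal and contract at a point fixed by the sampling schedule. In a linear system every unexcited mode receives the same growth rate, which is positive when sampling thins out over time. These conclusions persist in a range of identified models. We also construct, without solving the ODE, a confidence set whose coverage is asymptotically exact uniformly over the model. Under regular identification it agrees to first order with the two-step credible ellipsoid.

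## 1. Introduction

Consider noisy measurements of a curve in $\mathbb R^d$ that solves
$$f'(t)=F(t,f(t),\theta),\qquad t\in[0,1],\tag{1.1}$$
with $F$ known and $\theta\in\Theta\subset\mathbb R^p$ unknown. A trajectory reveals the vector field only along itself, and this may not determine $\theta$. A standard example is the oscillator
$$f'=\theta_1(1-|f|^2)f+\theta_2\Omega f,\qquad \Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.\tag{1.2}$$
The unit circle is invariant. It attracts if $\theta_1>0$ and repels if $\theta_1<0$, but when the system is observed on the circle the law of the data does not involve $\theta_1$. The Lotka–Volterra equations at equilibrium present the same difficulty. A linear system $f'=Af$ is identified exactly when its initial state lies in no proper invariant subspace (Stanhope et al., 2014). Casolo et al. (2025) showed that a sparse random system is, with positive probability, unidentified from every initial state.

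Varah (1982) estimated $\theta$ by smoothing the data and then matching the two sides of (1.1). Brunel (2008) and Gugushvili and Klaassen (2012) proved $\sqrt n$-consistency for versions of this estimator. Bhaumik and Ghosal (2015) applied the matching step to each draw from a spline posterior and obtained a Bernstein–von Mises theorem. Bhaumik and Ghosal (2017) gained efficiency at the cost of numerical integration. All of these results require the trajectory to identify $\theta$.

In ordinary Bayesian inference, the conditional prior on a set of observationally equivalent parameters is never updated (Poirier, 1998; Moon and Schorfheide, 2012). Lack of identification thus shows up as a posterior that stays wide. Less is known about derivative matching. Boullé et al. (2026) study exact recovery from noise-free data and illustrate its failure on an invariant circle. Ulusarslan et al. (2026) study recovery of the identifiable part of a linear system. Gallo et al. (2026) remark that measurement noise can make an unidentified regression problem nonsingular, producing a noise-dependent solution. We know of no limit theorem for that solution or for the corresponding posterior.

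In this paper we ask what the two-step posterior reports about a parameter that the trajectory does not identify. We keep the procedure of Bhaumik and Ghosal (2015) unchanged and find its limit, which is governed by the spline noise. For (1.2), with sampling density proportional to $e^{-ct}$, the posterior of $\theta_1$ contracts at $-c/4$, whatever the true value and however small the error variance. We then give a procedure that is valid with or without identification.

Several earlier ideas are related. Bishop (1995) showed that input noise acts as a Jacobian penalty, and Dawson et al. (2016) studied the bias that sensor noise causes in estimated dynamic modes. In econometrics, weakly identified moment estimators have random limits (Stock and Wright, 2000), and the variability of many moment conditions can determine a nonrandom limit (Han and Phillips, 2006). Here both effects occur, at different orders, because the noise in the response $f'$ is the derivative of the noise in the regressor $f$.

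Section 2 fixes the model and the prior. Section 3 states the limit theorems and Section 4 gives the confidence set. Section 5 works out examples. The theorems are proved in Section 6, using lemmas proved in Section 7.

## 2. Notations, model assumption and prior specification

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm, and
$$\|g\|_{H^1}^2=\|g\|^2+\|g'\|^2,\qquad \|g\|_{-1}=\sup\Big\{\int\phi^Tg:\|\phi\|_{H^1}\le1\Big\}.$$
Integrals without limits are over $[0,1]$. The relations $a_n\lesssim b_n$ and $a_n\ll b_n$ mean $a_n=O(b_n)$ and $a_n=o(b_n)$. We write $a_n\asymp b_n$ if $a_n\lesssim b_n\lesssim a_n$.

The function $F$ is infinitely differentiable on $[0,1]\times\mathbb R^d\times\mathbb R^p$. The set $\Theta$ is compact, except in Theorem 3. We observe
$$Y_{i,j}=f_{0n,j}(x_i)+\varepsilon_{i,j},\qquad i\le n,\ j\le d,\tag{2.1}$$
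where the errors are i.i.d. with mean zero, variance $\sigma_0^2>0$ and finite fourth moment. The true mean $f_{0n}$ may depend on $n$ and is bounded in $C^m$.

Let $\mathcal S$ be the space of splines of order $m$ with simple interior knots $1/k,\dots,(k-1)/k$, where $k=k_n$. Let $N_1,\dots,N_{k+m-1}$ be its B-spline basis and $X_n=(N_j(x_i))$. Let $Q_n$ be the empirical distribution function of the deterministic points $x_i$. We assume
$$m\ge4,\qquad n^{1/(2m)}\ll k\ll n^{1/6},\qquad \sup_t|Q_n(t)-Q(t)|=O(k^{-2}),\tag{2.2}$$
where $Q$ has a smooth positive density $q$ on $[0,1]$. This includes the range $m\ge5$, $n^{1/(2m)}\ll k\ll n^{1/8}$ of Bhaumik and Ghosal (2015). The design condition holds for equally spaced quantiles of $Q$ and for almost every i.i.d. sequence from $Q$.

We use the prior of their Theorem 3. Given $\sigma$, the coefficient vectors $\beta_j$ of the components of $f\in\mathcal S^d$ are independent $N(0,nk^{-1}\sigma^2(X_n^TX_n)^{-1})$, and $\sigma^2$ is inverse gamma with parameters $a_0,b_0$. Let $\hat f$ be the least squares spline, with coefficients $\hat\beta_j$, and put $c_n=1+k/n$. The posterior is
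$$\begin{aligned}\beta_j\mid\sigma,Y&\sim N\big(c_n^{-1}\hat\beta_j,\ c_n^{-1}\sigma^2(X_n^TX_n)^{-1}\big)\quad\text{independently},\\ \sigma^2\mid Y&\sim \mathrm{IG}\Big(a_0+\tfrac12dn,\ b_0+\tfrac12\sum_j\big(|Y_{,j}|^2-c_n^{-1}|X_n\hat\beta_j|^2\big)\Big).\end{aligned}\tag{2.3}$$

Let $w$ be smooth on $[0,1]$, positive on $(0,1)$ and zero at both ends. Define
$$R_f(\eta)=\Big\{\int|f'(t)-F(t,f(t),\eta)|^2w(t)\,dt\Big\}^{1/2},\qquad \psi(f)\in\arg\min_{\eta\in\Theta}R_f(\eta),\tag{2.4}$$
with any measurable choice of minimizer. The two-step posterior $\Pi(\cdot\mid Y)$ is the law of $\theta=\psi(f)$ under (2.3).

The symbols $O_P$ and $o_P$ refer to the joint law of the data and a posterior draw. In particular, $T_n=o_P(1)$ means that $\Pi(|T_n|>\epsilon\mid Y)\to0$ in probability for every $\epsilon>0$. The arrow $\rightsquigarrow$ denotes convergence in distribution. For random probability measures it refers to the weak topology.

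## 3. Main results

Fix a solution $f_0$ of (1.1) for some parameter in $\Theta$. Its *identified set* is
$$\Theta_0=\{\eta\in\Theta:R_{f_0}(\eta)=0\}.$$
We assume that
$$f_{0n}=f_0+h_n,\qquad \delta_n:=\|h_n\|_{C^m}=o\big(\sqrt{k/n}\big),\tag{3.1}$$
and that, for some $c>0$,
$$R_{f_0}(\eta)\ge c\,\mathrm{dist}(\eta,\Theta_0)\quad\text{for all }\eta\in\Theta.\tag{3.2}$$

The basic case is $h_n=0$. Condition (3.1) also covers solutions with a parameter in $\Theta_0$ that start within $o(\sqrt{k/n})$ of $f_0(0)$. If $\Theta_0$ is a single interior point, (3.2) is equivalent to the separation and nonsingularity assumptions of Bhaumik and Ghosal (2015).

Denote the Jacobian along the trajectory and its skew-symmetric part, the *curl*, by
$$A_\eta(t)=D_yF(t,f_0(t),\eta),\qquad K_\eta=\tfrac12(A_\eta-A_\eta^T),$$
where $D_y$ differentiates in the state variable. Define
$$\Lambda(\eta)=\int\Big|A_\eta(t)+\frac{q'(t)}{2q(t)}I_d\Big|^2\,\frac{w(t)}{q(t)}\,dt.\tag{3.3}$$
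For a skew-symmetric matrix function $K\in H^1$, let
$$\mathbb A(K)=\sum_{i,j}\int K_{ij}\,\frac wq\,dW_{ij},$$
where the $W_{ij}$ are independent Brownian motions. Integration by parts gives a version that is continuous on $H^1$. Let $\mathbb A_0,\mathbb A_1,\dots$ be independent copies of $\mathbb A$.

**Theorem 1.** *Assume (3.1) and (3.2), and let $\bar\theta$ be a measurably chosen point of $\Theta_0$ nearest to $\theta$.*

*(i) $|\theta-\bar\theta|=O_P(n^{-1/2}+\delta_n)$.*

*(ii) Almost surely, $\mathbb A_0+\sqrt3\,\mathbb A_1$ has a unique maximizer $K^*$ on $\mathcal K=\{K_\eta:\eta\in\Theta_0\}$, and*
$$\Pi(K_{\bar\theta}\in\cdot\mid Y)\rightsquigarrow \Pr(K^*\in\cdot\mid\mathbb A_0).$$

*(iii) $\Lambda(\bar\theta)-\min\{\Lambda(\eta):\eta\in\Theta_0,\ K_\eta=K_{\bar\theta}\}=o_P(1)$.*

*In particular, if $K_\eta$ is the same for all $\eta\in\Theta_0$, as it always is when $d=1$, the posterior concentrates on the set of minimizers of $\Lambda$ over $\Theta_0$.*

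**Remark 1:** The posterior finds the identified set, but within it the noise selects the curl and $\Lambda$ decides among points of equal curl. Neither choice involves the true parameter, the error distribution or the order of the splines.

Many models, including mass-action kinetics and polynomial libraries, are affine in $\theta$. For these the limit can be described further.

**Corollary 1.** *Assume (3.1). Let $F$ be affine in $\theta$, let $\Theta$ be a convex polytope, and let $\eta\mapsto A_\eta$ be injective on $\Theta_0$. Then (3.2) holds and $\mathcal K$ is a polytope. For each of its vertices $K^{(i)}$, the function $\Lambda$ has a unique minimizer $\theta^{(i)}$ on $\{\eta\in\Theta_0:K_\eta=K^{(i)}\}$. The posterior of $\theta$ converges in distribution to the finitely supported random measure that puts mass $\Pr(K^*=K^{(i)}\mid\mathbb A_0)$ at $\theta^{(i)}$.*

**Remark 2:** Every point of $\Theta_0$ other than the $\theta^{(i)}$ has a fixed neighborhood whose posterior probability tends to zero, even if it is the true value. If distinct points of $\Theta_0$ share the same Jacobian, Theorem 1 still applies, but it does not say how the posterior chooses between them.

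The next theorem shows that the spurious limit can have the familiar normal shape. Put
$$M_\eta=wA_\eta^TA_\eta+\tfrac12\big(w(A_\eta+A_\eta^T)\big)'.$$

**Theorem 2.** *Assume (3.2), let $h_n=0$, and let $K_\eta$ be the same for all $\eta\in\Theta_0$. Suppose that $\Lambda$ has a unique minimizer $\theta^\dagger$ on $\Theta_0$ and that $\theta^\dagger$ is interior to $\Theta$. Suppose that near $\theta^\dagger$ the set $\Theta_0$ is a smooth submanifold with local parametrization $\tau$, where $\tau(0)=\theta^\dagger$, and that the Hessian $\mathcal H$ of $\Lambda\circ\tau$ at $0$ is nonsingular. Define*
$$\dot M_i=\frac{\partial M_{\tau(u)}}{\partial u_i}\Big|_{u=0},\qquad \mathcal C_{ij}=\int\frac{\mathrm{tr}(\dot M_i\dot M_j)}{q^2},\qquad V=\tfrac12D\tau(0)\,\mathcal H^{-1}\mathcal C\,\mathcal H^{-1}D\tau(0)^T.$$
*Then*
$$\Pi\big(\sqrt k\,(\theta-\theta^\dagger)\in\cdot\mid Y\big)\rightsquigarrow N(\mu,3V),\qquad\text{where }\mu\sim N(0,V).$$

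**Remark 3:** The width of this posterior is set by the number of knots and does not involve $\sigma_0$. For any coordinate in which $\theta^\dagger$ differs from the true value, equal-tailed credible intervals have coverage tending to zero. The factor 3 has the same origin as the one found when a degenerate quadratic statistic is bootstrapped (Cattaneo et al., 2014).

For linear systems we can remove the constraint on the parameter and describe the spectrum. Put
$$\bar w=\int\frac wq,\qquad \gamma=-\frac1{2\bar w}\int\frac{wq'}{q^2}=-\frac1{2\bar w}\int\frac{w'}{q}.\tag{3.4}$$

**Theorem 3.** *Let $F(t,y,A)=Ay$, with $A$ ranging over all real $d\times d$ matrices. Let $f_0'=A_0f_0$ and assume (3.1). Suppose that $\{f_0(t):t\in[0,1]\}$ spans a subspace $U$ of dimension $r<d$. Form the list consisting of the real parts of the $r$ eigenvalues of $A_0|_U$ and of $d-r$ copies of $\gamma$. Then the real parts of the eigenvalues of $\psi(f)$ differ from this list by $o_P(1)$, both being arranged in increasing order. If $d-r\ge2$, the spectral radius of $\psi(f)$ has exact order $\sqrt k$ in probability.*

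**Remark 4:** Under uniform sampling $\gamma=0$, so every unexcited mode is reported as neutrally stable. If $q$ is nonincreasing and not constant, then $\gamma>0$ for every weight $w$. The posterior probability that the system is unstable then tends to one, however stable $A_0$ is. If $q(t)\propto e^{-ct}$, then $\gamma=c/2$. The reason is that the spline noise has amplitude proportional to $q^{-1/2}$, and the method fits the growth of that amplitude.

## 4. Extension

Widening the credible intervals by a constant factor cannot restore coverage, because they contract at the wrong point. We instead invert a test, following Anderson and Rubin (1949) and Stock and Wright (2000). The test uses orthogonality conditions of the kind in Brunel et al. (2014). Its test functions are built from one overdispersed posterior draw, which is accurate enough to be useful and yet nearly independent of the errors. This replaces the sample splitting of Dufour and Jasiak (2001) by randomization, in the spirit of Tian and Taylor (2018).

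Let $\hat\sigma^2$ be the posterior mean of $\sigma^2$. Draw $\tilde f\in\mathcal S^d$ with independent coefficient vectors $N(\hat\beta_j,k^2\hat\sigma^2(X_n^TX_n)^{-1})$. Let $\mathsf P$ be the $L^2$ projection onto $\mathcal S$, applied entrywise. Define the $d\times p$ matrix function
$$\Phi_\eta(t)=\int_0^t\mathsf P\big[\big(w\,D_\theta F(\cdot,\tilde f,\eta)\big)'\big](s)\,ds.$$
Since $\mathcal S$ contains the constants, the columns of $\Phi_\eta$ belong to
$$\mathcal V=\{\phi:\phi'\in\mathcal S^d,\ \phi(0)=\phi(1)=0\}.$$
If they are linearly dependent, replace them by $p$ fixed independent elements of $\mathcal V$. Put
$$U_\eta=\int\Phi_\eta^T\big(\hat f'-F(t,\hat f,\eta)\big),\qquad \Psi_\eta=\Phi_\eta'+D_yF(t,\hat f,\eta)^T\Phi_\eta,\qquad \hat V_\eta=\hat\sigma^2\int\frac{\Psi_\eta^T\Psi_\eta}{q}.$$
The matrix $\hat V_\eta$ is invertible, because $\Psi_\eta a=0$ and $\Phi_\eta(0)=0$ force $\Phi_\eta a=0$. We also use the weak residual norm
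$$R_f^*(\eta)=\sup\Big\{\int\phi^T\big(f'-F(t,f,\eta)\big):\phi(0)=\phi(1)=0,\ \|\phi''\|\le1\Big\}.$$
Choose any $b_n$ with $1\ll b_n\ll\sqrt n$, let $z_\alpha$ be the $(1-\alpha)$-quantile of $\chi_p^2$, and set
$$C_n=\big\{\eta\in\Theta:\ nU_\eta^T\hat V_\eta^{-1}U_\eta\le z_\alpha,\ \ R^*_{\hat f}(\eta)\le b_n/\sqrt n\big\}.\tag{4.1}$$

**Theorem 4.** *Let the true mean $f_0$ solve (1.1) with parameter $\theta_0\in\Theta$.*

*(i) For every $B<\infty$, uniformly over all such pairs $(\theta_0,f_0)$ with $\|f_0\|_\infty\le B$,*
$$\Pr(\theta_0\in C_n)\to1-\alpha,\qquad \Pr\big(R^*_{f_0}(\eta)\le2b_n/\sqrt n\text{ for all }\eta\in C_n\big)\to1.$$

*(ii) Fix a pair for which $\Theta_0=\{\theta_0\}$, $\theta_0$ is interior to $\Theta$, and $J=\int\Phi_0^TD_\theta F(t,f_0,\theta_0)$ is nonsingular, where $\Phi_0=wD_\theta F(t,f_0,\theta_0)$. Put $\Psi_0=\Phi_0'+A_{\theta_0}^T\Phi_0$ and*
$$\hat\theta=\theta_0-J^{-1}\int\Psi_0^T(\hat f-f_0),\qquad \Sigma=\sigma_0^2J^{-1}\Big(\int\frac{\Psi_0^T\Psi_0}q\Big)J^{-1}.$$
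*Let $E_n(s)=\{\eta:n(\eta-\hat\theta)^T\Sigma^{-1}(\eta-\hat\theta)\le sz_\alpha\}$. Then for every $\epsilon\in(0,1)$,*
$$\Pr\big(E_n(1-\epsilon)\subset C_n\subset E_n(1+\epsilon)\big)\to1.$$

**Remark 5:** Part (i) needs no identifiability condition, not even (3.2). For $q\equiv1$, $\sqrt n(\hat\theta-\theta_0)$ and $\Sigma$ are the center and the limiting covariance of the normal approximation in Theorem 3 of Bhaumik and Ghosal (2015). Part (ii) thus says that nothing is lost to first order in correctly specified models where that theorem applies. We do not treat misspecified equations.

## 5. Examples

The following limits are computed from the theorems. No simulation is involved.

*Case 1: a periodic orbit.* In (1.2) take $f_0(t)=(\cos\omega t,\sin\omega t)^T$ and let $\Theta$ be a large rectangle. Then $\Theta_0=\{\eta\in\Theta:\eta_2=\omega\}$, and on this set
$$A_\eta=-2\eta_1f_0f_0^T+\omega\Omega,\qquad K_\eta=\omega\Omega,\qquad \Lambda(\eta)=\int\Big(2\eta_1-\frac{q'}{2q}\Big)^2\frac wq+\text{constant}.$$
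The posterior of $\theta_1$ therefore contracts at $-\gamma/2$. This equals $-c/4$ when $q\propto e^{-ct}$, so the sampling times decide whether the orbit is declared attracting or repelling.

For $q\equiv1$ and $w(t)=t(1-t)$ we find $\dot M=-2w'f_0f_0^T$ and $\mathcal H=\mathcal C=4/3$. The posterior of $\sqrt k\,\theta_1$ converges to $N(\mu,9/8)$ with $\mu\sim N(0,3/8)$.

*Case 2: the Lotka–Volterra equations.* Let
$$F=(\theta_1y_1-\theta_2y_1y_2,\ -\theta_3y_2+\theta_4y_1y_2)^T,\qquad\Theta=[1,20]^4.$$
Take the true parameter $(10,10,10,10)$ and the equilibrium $f_0\equiv(1,1)^T$. Then $\Theta_0=\{\eta\in\Theta:\eta_1=\eta_2,\ \eta_3=\eta_4\}$. On this set $A_\eta$ has zero diagonal and off-diagonal entries $-\eta_2$ and $\eta_4$, so $K_\eta=\frac12(\eta_2+\eta_4)\Omega$.

By Corollary 1 the posterior collapses onto $(1,1,1,1)$ and $(20,20,20,20)$. The limiting mass of the second point is $\Pr(G_0+\sqrt3G_1>0\mid G_0)$, where $G_0,G_1$ are independent standard normal variables.

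*Case 3: the scale in (3.1) is sharp.* Let $F=\theta y$ with $d=1$, and let $\Theta$ be an interval containing $\theta_0$ and $\gamma$, where $\theta_0\ne\gamma$. Take $f_{0n}(t)=a_ne^{\theta_0t}$ with $a_n>0$ bounded, so that $\theta_0$ is identified for every $n$. The unconstrained minimizer of $R_f$ is $-\int w'f^2/(2\int wf^2)$. For smooth $g$, Lemmas 1–3 give
$$\int gf^2=\int gf_{0n}^2+\lambda_n\int\frac gq+o_P(a_n^2+\lambda_n),\qquad\lambda_n=\frac{2\sigma_0^2k}n,$$
because the cross term is $O_P(a_nn^{-1/2})$. With $s=\int we^{2\theta_0t}$, it follows that
$$\theta=\frac{a_n^2s\,\theta_0+\lambda_n\bar w\,\gamma}{a_n^2s+\lambda_n\bar w}+o_P(1).$$
The posterior is thus consistent if and only if $na_n^2\gg k$.

On the other hand, $R^*_{f_{0n}}(\eta)$ is a constant multiple of $a_n|\eta-\theta_0|$, so $C_n$ lies within $O_P(b_n/(a_n\sqrt n))$ of $\theta_0$. When $b_n^2\ll na_n^2\ll k$, the set $C_n$ shrinks to $\theta_0$ while the posterior contracts at $\gamma$.

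## 6. Proofs

We write
$$e=f-f_0,\qquad\mathcal E=R_f^2-R_{f_0}^2,\qquad\lambda_n=2\sigma_0^2k/n,\qquad\ell_n=n^{-1/2}+\delta_n.$$
Note that $\ell_n^2=o(\lambda_n)$. The functionals $\mathbb A_{n,l},\mathbb B_{n,l}$ and the constants $\nu_n\asymp\lambda_n\sqrt k$ are defined in Section 7. The index $l$ labels conditionally independent posterior draws and is dropped for a single draw.

Conditionally i.i.d. sequences in a Polish space converge in distribution if and only if their directing random measures do (Kallenberg, 2005, Theorem 3.2). To find the limit of a posterior, it therefore suffices to find the joint limit of $L$ draws for every fixed $L$.

**Proof of Theorem 1.** Since $\theta$ minimizes $R_f$ and $R_{f_0}(\bar\theta)=0$, condition (3.2) and Lemma 4(a) give
$$0\ge R_f^2(\theta)-R_f^2(\bar\theta)=R_{f_0}^2(\theta)+\mathcal E(\theta)-\mathcal E(\bar\theta)\ge c^2|\theta-\bar\theta|^2-O_P(\ell_n)|\theta-\bar\theta|.$$
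This proves (i). It also shows that $R_f^2(\bar\theta)\le R_f^2(\theta)+O_P(\ell_n^2)$, and hence
$$R_f^2(\bar\theta)\le\min_{\Theta_0}R_f^2+o_P(\lambda_n).\tag{6.1}$$

Integration by parts gives
$$\int\frac{\mathrm{tr}M_\eta}q=\int\Big(|A_\eta|^2+\frac{q'}q\mathrm{tr}A_\eta\Big)\frac wq=\Lambda(\eta)-\frac d4\int\frac{wq'^2}{q^3}.\tag{6.2}$$
By Lemma 4(b) and (c), uniformly in $\eta\in\Theta_0$,
$$R_f^2(\eta)=(\text{a term free of }\eta)-2\int w\,e'^TK_\eta e+\lambda_n\Lambda(\eta)+o_P(\lambda_n).\tag{6.3}$$
The integral takes exactly the same value at any two points with the same curl. Comparing $\bar\theta$ with such points through (6.1) proves (iii).

Next divide (6.3) by $2\nu_n$, which is much larger than $\lambda_n$. Lemma 4(d) and (6.1) give, for each draw,
$$\mathbb A_{n,l}(K_{\bar\theta_l})\ge\max_{\mathcal K}\mathbb A_{n,l}-o_P(1).$$
The set $\mathcal K$ is compact in $H^1$. By Lemma 3, $(\mathbb A_{n,l})_{l\le L}$ converges in distribution in $C(\mathcal K)^L$ to $(\frac12(\mathbb A_0+\sqrt3\mathbb A_l))_{l\le L}$.

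A continuous Gaussian process on a compact metric space has an almost surely unique maximizer if its increments between distinct points have positive variance (Kim and Pollard, 1990, Lemma 2.6). Here these variances are $\int|K-\tilde K|^2w^2/q^2>0$. The argmax continuous mapping theorem now gives the joint limit of $(K_{\bar\theta_l})_{l\le L}$. Given $\mathbb A_0$, the limiting maximizers are i.i.d. with the conditional law of $K^*$. This proves (ii).

The last assertion follows from (i), (iii) and the compactness of $\Theta_0$. ∎

**Proof of Corollary 1.** We use the bound of Hoffman (1952). For a fixed matrix $B$ there is a constant $c_B$ such that
$$\mathrm{dist}(x,\{z:Bz\le b\})\le c_B|(Bx-b)_+|$$
for all $x$ and all $b$ for which the set is nonempty.

For $\theta_0\in\Theta_0$ we have $R_{f_0}(\eta)=|J^{1/2}(\eta-\theta_0)|$ with $J$ positive semidefinite. Hence $\Theta_0$ is a polytope, and the bound gives (3.2). The affine image $\mathcal K$ of $\Theta_0$ is also a polytope, so the unique maximizer $K^*$ is a vertex. Injectivity of $\eta\mapsto A_\eta$ makes $\Lambda$ strictly convex on $\Theta_0$, so each $\theta^{(i)}$ is unique.

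Let $\eta_n\in\Theta_0$ satisfy $K_{\eta_n}\to K^{(i)}$, and suppose that the difference in Theorem 1(iii), evaluated at $\eta_n$, tends to zero. Hoffman's bound provides $\tilde\eta_n\in\Theta_0$ with $K_{\tilde\eta_n}=K_{\eta_n}$ and $\tilde\eta_n\to\theta^{(i)}$. Thus $\limsup\Lambda(\eta_n)\le\Lambda(\theta^{(i)})$. Every limit point of $\eta_n$ has curl $K^{(i)}$, so $\eta_n\to\theta^{(i)}$.

By Theorem 1 it follows that $\theta=\theta^{(I)}+o_P(1)$, where $K^{(I)}$ is a vertex nearest to $K_{\bar\theta}$. Part (ii) of that theorem gives the limiting posterior law of $I$. ∎

**Proof of Theorem 2.** By Theorem 1, with probability tending to one we have $\bar\theta=\tau(u)$ with $u=o_P(1)$, and $\nabla R_f^2(\theta)=0$. Moreover $|\theta-\bar\theta|=O_P(n^{-1/2})$.

Let $v=\partial_i\tau(u)$. The gradient of the nonnegative function $R_{f_0}^2$ vanishes on $\Theta_0$. Differentiating this identity along $\tau$ gives $\nabla^2R_{f_0}^2(\bar\theta)v=0$, so $v^T\nabla R_{f_0}^2(\theta)=O_P(n^{-1})$. By Lemma 4(a),
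$$v^T\nabla R_f^2(\bar\theta)=v^T\nabla\mathcal E(\bar\theta)=v^T\nabla\mathcal E(\theta)+O_P(n^{-1})=-v^T\nabla R_{f_0}^2(\theta)+O_P(n^{-1}).$$
This is $O_P(n^{-1})=o_P(\lambda_nk^{-1/2})$.

We can also compute the left side by differentiating the expansion in Lemma 4(b) along $\tau$. The curl term is constant. Lemma 4(c) and (6.2) therefore give
$$\partial_i(\Lambda\circ\tau)(u)+\sqrt{2/k}\;\mathbb B_n(\partial_iM_{\tau(u)})=o_P(k^{-1/2}).$$
The norm of $\mathbb B_n$ as a functional on $H^1$ is $O_P(1)$, so $\partial_iM_{\tau(u)}$ may be replaced by $\dot M_i$. Since $\nabla(\Lambda\circ\tau)(u)=(\mathcal H+o_P(1))u$, we obtain
$$\sqrt k\,(\theta-\theta^\dagger)=-\sqrt2\,D\tau(0)\,\mathcal H^{-1}\big(\mathbb B_n(\dot M_i)\big)_i+o_P(1).$$
By Lemma 3, $L$ draws of this vector converge jointly to $(\mu_0+\sqrt3\mu_l)_{l\le L}$, where $\mu_0,\dots,\mu_L$ are independent $N(0,V)$. ∎

**Proof of Theorem 3.** Put $S(f)=\int wff^T$ and $B(f)=\int wf'f^T$. When $S(f)$ is invertible, $\psi(f)=B(f)S(f)^{-1}$, and $\psi(Tf)=T\psi(f)T^{-1}$ for every invertible matrix $T$. Integration by parts gives
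$$B(f)+B(f)^T=-\int w'ff^T.\tag{6.4}$$

Choose orthonormal coordinates in which $U=\mathbb R^r\times\{0\}$, and write $f=(f_U,e_\perp)$. Let $g=(f_U,\lambda_n^{-1/2}e_\perp)$, and let $S_{ij},B_{ij}$ be the blocks of $S(g),B(g)$. The matrix $S_0=\int wf_{0,U}f_{0,U}^T$ is positive definite. Write $A_U=A_0|_U$. If $r=0$, the first block is absent.

By (7.5), $\|e\|_{H^1}=o_P(1)$. Hence $S_{11}=S_0+o_P(1)$ and $B_{11}=A_US_0+o_P(1)$. Also
$$|S_{12}|+|B_{12}|+\Big|\lambda_n^{-1/2}\int w'f_Ue_\perp^T\Big|\lesssim\lambda_n^{-1/2}\big(\|e\|_{-1}+\|e\|_{H^1}\|e\|\big)=o_P(1).$$
By (6.4), $B_{21}=o_P(1)$ as well. Lemma 4(c), (6.4) and (3.4) give
$$S_{22}=\bar wI+o_P(1),\qquad \tfrac12(B_{22}+B_{22}^T)=\gamma\bar wI+o_P(1).$$

The skew part of $B_{22}$ may be large, so we use a triangular transformation that keeps it in its own block. Let
$$E=(S_{22}-S_{21}S_{11}^{-1}S_{12})^{-1/2},\qquad T=\begin{pmatrix}I&0\\-ES_{21}S_{11}^{-1}&E\end{pmatrix}.$$
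Then $S(Tg)=\mathrm{diag}(S_{11},I)$ and $E=\bar w^{-1/2}I+o_P(1)$. The lower left block of $T$ is $o_P(1)$, and $B_{22}$ enters only the lower right block of $B(Tg)=TB(g)T^T$. Therefore $\psi(f)$ is similar to
$$\psi(Tg)=\mathrm{diag}(A_U,\ \gamma I+W_n)+\Delta_n,\qquad W_n=\tfrac12E(B_{22}-B_{22}^T)E,\qquad\Delta_n=o_P(1).$$

The matrix $W_n$ is skew-symmetric, so $(zI-\gamma I-W_n)^{-1}$ has operator norm at most $|\mathrm{Re}\,z-\gamma|^{-1}$. Surround the distinct values in the claimed list by disjoint vertical strips of half-width $\epsilon$. Outside the strips, the resolvent of the block diagonal matrix is bounded by a deterministic constant. With probability tending to one, adding $s\Delta_n$ thus creates no eigenvalue outside the strips for any $s\in[0,1]$. By continuity in $s$, the number of eigenvalues in each strip does not change. This proves the first assertion.

If $d-r\ge2$, apply Lemmas 3 and 4(d) to constant matrices $K$. They show that $\lambda_nW_n/\nu_n$ converges in distribution to an almost surely nonzero Gaussian skew-symmetric matrix. The spectral radius of $\lambda_n\psi(f)/\nu_n$ converges in distribution to that of this matrix, and $\nu_n/\lambda_n\asymp\sqrt k$. ∎

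**Proof of Theorem 4.** For (i) it suffices to consider an arbitrary sequence of pairs $(\theta_0,f_0)$, whose index we suppress. Repeated differentiation of (1.1) shows that $f_0$ is bounded in $C^m$. Put $\hat e=\hat f-f_0$. Lemmas 2 and 3 give
$$\|\hat e\|_{-1}=O_P(n^{-1/2}),\qquad\|\hat e\|^2=O_P(k/n),\qquad\|\hat e\|_\infty=o_P(1).$$
For $\phi\in H^1$ vanishing at both ends, uniformly in $\eta\in\Theta$,
$$\int\phi^T\big(\hat f'-F(t,\hat f,\eta)\big)=\int\phi^T\big(f_0'-F(t,f_0,\eta)\big)-\int(\phi'+A_\eta^T\phi)^T\hat e+\|\phi\|_\infty O_P(k/n).\tag{6.5}$$
Hence
$$\sup_{\eta\in\Theta}|R^*_{\hat f}(\eta)-R^*_{f_0}(\eta)|=O_P(n^{-1/2}).\tag{6.6}$$
This proves the second claim of (i). It also shows that $\theta_0$ meets the second constraint in (4.1) with probability tending to one.

For the first constraint we decouple $\tilde f$ from the errors. In the notation of Lemma 2 and its proof,
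$$\tilde f=\mathrm E\hat f+n^{-1/2}\mathsf G^{-1/2}(\sigma_0\xi+k\hat\sigma\tilde Z),$$
where $\tilde Z$ is standard Gaussian in $\mathcal S^d$ and independent of the errors, and $\mathrm E\|\xi\|^2=d(k+m-1)$. The Kullback–Leibler divergence of $N(\sigma_0\xi,k^2\hat\sigma^2I)$ from $N(0,k^2\sigma_0^2I)$ is
$$\frac{\|\xi\|^2}{2k^2}+O_P\big(k(\hat\sigma-\sigma_0)^2\big)=o_P(1).$$
By Pinsker's inequality and bounded convergence, the joint law of $(\varepsilon,\tilde f)$ is within $o(1)$ in total variation of a product law with the same first marginal. It is therefore enough to prove $nU_{\theta_0}^T\hat V_{\theta_0}^{-1}U_{\theta_0}\rightsquigarrow\chi_p^2$ when $\Phi_{\theta_0}$ is replaced by an arbitrary deterministic sequence $\Phi$ with independent columns in $\mathcal V$.

Put $\Psi=\Phi'+A_{\theta_0}^T\Phi$. The statistic is unchanged when $\Phi$ is multiplied on the right by an invertible matrix, so we may assume $\int\Psi^T\Psi/q=I_p$. Gronwall's inequality and $\Phi(0)=0$ then give $\|\Phi\|_\infty+\|\Phi'\|\lesssim1$. Since $\mathsf P\Phi'=\Phi'$, (7.2) gives $\|\Psi-\mathsf P\Psi\|\lesssim k^{-1}$. By (6.5) and Lemma 2,
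$$\sqrt n\,U_{\theta_0}=-\sigma_0\int(\mathsf P\Psi)^T\mathsf G^{-1/2}Z_0+o_P(1).$$
The leading term is centered Gaussian, and by Lemma 1(a) its covariance tends to $\sigma_0^2I_p$. Finally $\|\Psi_{\theta_0}-\Psi\|=O_P(\|\hat e\|)$, so $\hat V_{\theta_0}=\sigma_0^2I_p+o_P(1)$. This proves (i).

In (ii), $R^*_{f_0}$ is continuous and vanishes on $\Theta$ only at $\theta_0$. By (i), with probability tending to one $C_n$ lies in a ball about $\theta_0$ of deterministic radius $\epsilon_n\to0$. We may take $\epsilon_n\gg n^{-1/2}$. By (7.1) and (2.2),
$$\|\tilde f-f_0\|_{H^1}=O_P(k^{5/2}n^{-1/2})=o_P(k^{-1/2}).$$
Together with (7.2), this gives, uniformly on the ball,
$$\|\Phi_\eta-\Phi_0\|_{H^1}\lesssim|\eta-\theta_0|+o_P(k^{-1/2}).$$
The columns of $\Phi_0$ are independent because $J$ is nonsingular. So with probability tending to one, no replacement of columns occurs on the ball. Now (6.5) and the Cauchy–Schwarz inequality give, uniformly on the ball,
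$$U_\eta=-J(\eta-\hat\theta)+o_P\big(|\eta-\theta_0|+n^{-1/2}\big),\qquad\hat V_\eta=J\Sigma J+o_P(1).$$
Since $\hat\theta-\theta_0=O_P(n^{-1/2})$, the part of the ball satisfying the first constraint lies between $E_n(1-\epsilon)$ and $E_n(1+\epsilon)$ with probability tending to one. By (6.6), $R^*_{\hat f}=O_P(n^{-1/2})$ uniformly on $E_n(1-\epsilon)$, so the second constraint holds there as well. ∎

## 7. Appendix

We use the following standard facts about splines (de Boor, 1978, Chapters XI–XII; Schumaker, 2007, Chapter 6). For $s=\sum\beta_jN_j$,
$$\|s\|^2\asymp k^{-1}|\beta|^2,\qquad\|s'\|\lesssim k\|s\|,\qquad\|s\|_\infty\lesssim k^{1/2}\|s\|.\tag{7.1}$$
For $g\in C^m$ and $h\in H^1$,
$$\inf_{s\in\mathcal S}\big(\|g-s\|_\infty+k^{-1}\|g'-s'\|_\infty\big)\lesssim k^{-m}\|g\|_{C^m},\qquad\|h-\mathsf Ph\|\lesssim k^{-1}\|h'\|.\tag{7.2}$$

Equip $\mathcal S$ with the $L^2$ inner product, and define operators on it by
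$$T_gs=\mathsf P(gs),\qquad D_gs=\mathsf P(gs'),\qquad\langle\mathsf Gu,v\rangle=\frac1n\sum_iu(x_i)v(x_i).$$
For operators, $O(\cdot)$ refers to the operator norm. By (7.1), $T_g=O(\|g\|_\infty)$ and $D_g=O(k\|g\|_\infty)$. The first lemma evaluates the traces that determine the moments of the noise terms.

**Lemma 1.** *There are constants $\kappa_n\asymp k^3$ such that the following hold for every $g\in C^1$.*

*(a) $\mathsf G=T_q+O(k^{-1})$ and $\mathsf G^{-1}=T_{1/q}+O(k^{-1})$.*

*(b) $\mathrm{tr}(\mathsf G^{-1}T_g)=k\int g/q+O(\|g\|_{C^1})$.*

*(c) $\mathrm{tr}(\mathsf G^{-1}T_g\mathsf G^{-1}T_g)=k\int g^2/q^2+O(1)$.*

*(d) $\mathrm{tr}(\mathsf G^{-1}D_g\mathsf G^{-1}D_g^*)=\kappa_n\int g^2/q^2+O(k^2)$.*

*Proof.* Choose $t_j$ in the support of $N_j$. For $s=\sum\beta_jN_j$ put $s^g=\sum g(t_j)\beta_jN_j$. The supports have length at most $m/k$ and bounded overlap, and $|N_j'|\lesssim k$. So (7.1) gives
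$$k\|s^g-gs\|+\|(s^g)'-gs'\|\lesssim\|g'\|_\infty\|s\|.$$
Thus $T_gs$ is within $O(k^{-1}\|g'\|_\infty\|s\|)$ of both $s^g$ and $gs$. For $h\in C^1$ it follows that
$$T_hT_g=T_{gh}+O(k^{-1}),\qquad D_hT_g=D_{gh}+O(1),\qquad T_gD_h=D_{gh}+O(1),\tag{7.3}$$
with constants proportional to $\|g\|_{C^1}\|h\|_{C^1}$. For the last relation, use $\langle u,T_gD_hs\rangle=\int(T_gu)hs'$.

Integration by parts, (2.2) and (7.1) give $|\int uv\,d(Q_n-Q)|\lesssim k^{-1}\|u\|\|v\|$ for $u,v\in\mathcal S$. This and (7.3) prove (a).

The map $s\mapsto s^g$ has trace $\sum g(t_j)=k\int g+O(\|g\|_{C^1})$. The trace of an operator on $\mathcal S$ is bounded by $k+m-1$ times its norm. So $\mathrm{tr}\,T_g$ has the same expansion, and (b) and (c) follow from (a) and (7.3).

For (d), write $D_g^*=T_gD_1^*+O(1)$. By (7.3), the trace in question equals $\mathrm{tr}(D_hD_1^*)+O(k^2)$ with $h=g^2/q^2$. Let $\mathcal S^\circ\subset\mathcal S$ be the periodic splines, a subspace of codimension at most $m-1$. For an orthonormal basis $(u_i)$ of $\mathcal S^\circ$, put
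$$b(h)=\sum_{i,j}\Big(\int hu_iu_j'\Big)\Big(\int u_iu_j'\Big).$$
Compression to $\mathcal S^\circ$ changes $D_h$ and $D_1$ by operators of bounded rank and norm $O(k)$. Hence $\mathrm{tr}(D_hD_1^*)=b(h)+O(k^2)$.

The functional $b$ is linear, does not depend on the basis, and satisfies $|b(h)|\lesssim k^3\|h\|_\infty$. It is invariant under cyclic shifts of $h$ by $1/k$, since these shifts preserve $\mathcal S^\circ$. Let $\bar h$ be the step function of averages of $h$ over the knot intervals. Then $b(\bar h)=b(1)\int h$ and $b(h-\bar h)=O(k^2)$. This proves (d) with $\kappa_n=b(1)\lesssim k^3$.

For interior B-splines, $\int N_jN_{j+m-1}'$ is a positive constant independent of $j$ and $k$. Indeed, the two supports share only the first knot interval of $N_{j+m-1}$, where that function increases. By (7.1),
$$\kappa_n+O(k^2)=\mathrm{tr}(D_1D_1^*)\gtrsim k^2\sum_{i,j}\Big(\int N_iN_j'\Big)^2\gtrsim k^3.\qquad∎$$

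The next lemma reduces the problem to Gaussian noise. Put $\|g\|_{(k)}=\|g\|+k^{-1/2}\|g\|_\infty+k^{-1}\|g'\|$. On $\mathcal S$ this norm is equivalent to $\|\cdot\|$, uniformly in $k$.

**Lemma 2.** *Let $f_{0n}$ be bounded in $C^m$, and let $f_1,\dots,f_L$ be conditionally independent posterior draws. Then $\hat\sigma-\sigma_0=O_P(n^{-1/2})$. On an enlarged probability space there are independent standard Gaussian vectors $Z_0,\dots,Z_L$ in $\mathcal S^d$ such that, with $\zeta_l=\mathsf G^{-1/2}(Z_0+Z_l)/\sqrt2$,*
$$\hat f-f_{0n}=\frac{\sigma_0}{\sqrt n}\big(\mathsf G^{-1/2}Z_0+r_0\big),\qquad f_l-f_{0n}=\sqrt{\frac{\lambda_n}k}\,(\zeta_l+r_l),\tag{7.4}$$
*where $\|r_l\|_{(k)}=o_P(1)$ for $0\le l\le L$.*

*Proof.* The least squares fit is the orthogonal projection for the empirical norm. By Lemma 1(a), that norm is equivalent to $\|\cdot\|$ on $\mathcal S$. Comparing $\mathrm E\hat f$ with the approximant in (7.2) gives
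$$\|\mathrm E\hat f-f_{0n}\|_{(k)}\lesssim k^{-m}=o(n^{-1/2}).$$

Let $(u_a)$ be an orthonormal basis of $\mathcal S$. The functions $v_a=\mathsf G^{-1/2}u_a$ are orthonormal for the empirical inner product. Hence $\hat f-\mathrm E\hat f=\sigma_0n^{-1/2}\mathsf G^{-1/2}\xi$, where
$$\xi_j=\sum_{i=1}^n\frac{\varepsilon_{i,j}}{\sigma_0\sqrt n}\sum_av_a(x_i)u_a,\qquad j\le d.$$
The vector $\xi$ has identity covariance. By (7.1), $\sum_av_a(x)^2\lesssim k$. The third absolute moments of the independent summands of $\xi$ therefore add up to $\mu_3\lesssim k^{3/2}n^{-1/2}$.

We apply Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). For a sum $\xi$ of independent centered vectors in dimension $D$ and any $\epsilon>0$, it provides a centered Gaussian vector $Z_0$ with the same covariance such that
$$\Pr(\|\xi-Z_0\|>3\epsilon)\lesssim B(1+|\log B|/D),\qquad B=\mu_3D\epsilon^{-3}.$$
Here $D\asymp k$. Taking $\epsilon=(k^5/n)^{1/12}$ gives $\|\xi-Z_0\|=o_P(1)$, which proves the expansion of $\hat f$.

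The residual sum of squares is $\sum\varepsilon_{i,j}^2+O_P(k)$, and $(1-c_n^{-1})\sum_j|X_n\hat\beta_j|^2=O_P(k)$. The scale parameter in (2.3) is thus $\frac12dn\sigma_0^2+O_P(\sqrt n)$. It follows that $\hat\sigma$ and each draw $\sigma_l$ equal $\sigma_0+O_P(n^{-1/2})$. Finally, (2.3) can be written as
$$f_l=c_n^{-1}\hat f+\sigma_l(nc_n)^{-1/2}\mathsf G^{-1/2}Z_l,$$
with $Z_1,\dots,Z_L$ independent of $(Y,Z_0)$. Replacing $c_n$ by 1 and $\sigma_l$ by $\sigma_0$ changes this by a spline of norm $O_P(k/n)=o_P(n^{-1/2})$. ∎

For skew-symmetric $K$ and symmetric $M$ with entries in $H^1$, define
$$\mathbb A_{n,l}(K)=\frac1{\sqrt{2\kappa_n}}\int w\,\zeta_l'^TK\zeta_l,\qquad\mathbb B_{n,l}(M)=\frac1{\sqrt{2k}}\Big(\int\zeta_l^TM\zeta_l-\mathrm E\int\zeta_l^TM\zeta_l\Big).$$
Let $\mathbb B_0,\mathbb B_1,\dots$ be independent copies of the functional $M\mapsto\sum_{i,j}\int M_{ij}q^{-1}dW_{ij}$.

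**Lemma 3.** *We have $\|\zeta_l\|_{(k)}=O_P(\sqrt k)$ and $\|\zeta_l\|_{-1}=O_P(1)$, and the same bounds hold for $\mathsf G^{-1/2}Z_0$. In the norm topology of the dual of $H^1$,*
$$(\mathbb A_{n,l})_{l\le L}\rightsquigarrow\big(\tfrac12(\mathbb A_0+\sqrt3\mathbb A_l)\big)_{l\le L},\qquad(\mathbb B_{n,l})_{l\le L}\rightsquigarrow\big(\tfrac12(\mathbb B_0+\sqrt3\mathbb B_l)\big)_{l\le L}.$$

*Proof.* The components $\zeta^1,\dots,\zeta^d$ of $\zeta_l$ are independent Gaussian vectors with covariance $\mathsf G^{-1}$, as are those of $\mathsf G^{-1/2}Z_0$. Thus $\mathrm E\|\zeta_l\|^2\lesssim k$.

Let $K$ be smooth. Then
$$\int w\,\zeta_l'^TK\zeta_l=\sum_{i<j}\big\langle\zeta^j,(D_{g_{ij}}-D_{g_{ij}}^*)\zeta^i\big\rangle,\qquad g_{ij}=wK_{ij}.$$
The terms are centered and uncorrelated. If $g$ vanishes at both ends, then $D_g+D_g^*=-T_{g'}$, so $D_g-D_g^*=2D_g+O(1)$. Lemma 1(d) therefore gives
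$$\mathrm{Var}\,\mathbb A_{n,l}(K)\to\int|K|^2w^2/q^2.$$
For smooth $M$, Lemma 1(c) gives
$$\mathrm{Var}\,\mathbb B_{n,l}(M)=k^{-1}\sum_{i,j}\mathrm{tr}(\mathsf G^{-1}T_{M_{ij}}\mathsf G^{-1}T_{M_{ij}})\to\int|M|^2/q^2.$$
Covariances follow by polarization. For $l\ne l'$, the cross-covariance of $\zeta_l$ and $\zeta_{l'}$ is half their common covariance. By Isserlis' formula, covariances of quadratic forms between two draws are one quarter of those within a draw. This agrees with the stated limits.

A linear combination of finitely many of these variables is a centered quadratic form in $(Z_0,\dots,Z_L)$. Its variance converges and its operator norm is $O(k^{-1/2})$. After diagonalization, Lyapunov's theorem shows that it is asymptotically normal. This proves finite-dimensional convergence at smooth arguments.

The operator bounds on $D_g$ and $T_g$ also give
$$\mathrm E\,\mathbb A_{n,l}(K)^2\lesssim\|K\|_\infty^2,\qquad\mathrm E\,\mathbb B_{n,l}(M)^2\lesssim\|M\|_\infty^2,\qquad\mathrm E\Big(\int\phi^T\zeta_l\Big)^2\lesssim\|\phi\|_\infty^2.$$
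The functions $\cos(\pi jt)$, $j\ge0$, form an orthogonal basis of $H^1$ with squared norms of order $1+j^2$. For each of the three functionals, the frequencies $j\ge j_0$ thus contribute at most a constant times $\sum_{j\ge j_0}(1+j^2)^{-1}$ to the expected squared dual norm, uniformly in $n$. This proves the bound on $\|\zeta_l\|_{-1}$ and the tightness needed for convergence in the dual norm. ∎

Under (3.1), Lemmas 2 and 3 give, for $e=f-f_0$,
$$\|e\|_{(k)}=O_P(\lambda_n^{1/2}),\qquad\|e\|_{-1}=O_P(\ell_n).\tag{7.5}$$
In particular $\|e\|_\infty+\|e'\|=o_P(1)$. The last lemma expands the matching criterion. Put $\nu_n=\lambda_n\sqrt{2\kappa_n}/k$, so that $\nu_n\asymp\lambda_n\sqrt k$.

**Lemma 4.** *Assume (3.1). The following hold uniformly over $\eta$ in bounded sets, and over symmetric $M$ and skew-symmetric $K$ in bounded subsets of $C^1$.*

*(a) $|\nabla\mathcal E(\eta)|+|\nabla^2\mathcal E(\eta)|=O_P(\ell_n)$.*

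*(b) There is a smooth function $\varrho$ with $|\varrho|+|\nabla\varrho|=o_P(\lambda_nk^{-1/2})$ such that, for $\eta\in\Theta_0$,*
$$R_f^2(\eta)=\int w|e'|^2-2\int w\,e'^TK_\eta e+\int e^TM_\eta e+\varrho(\eta).$$

*(c) $\displaystyle\lambda_n^{-1}\int e^TMe=\int\frac{\mathrm{tr}M}q+\sqrt{2/k}\;\mathbb B_n(M)+o_P(k^{-1/2})+O_P(\delta_n\lambda_n^{-1/2})$.*

*(d) $\displaystyle\nu_n^{-1}\int w\,e'^TKe=\mathbb A_n(K)+o_P(1)$.*

*Proof.* We may assume $\|e\|_\infty\le1$.

(a) The part of the integrand of $R_f^2$ that depends on $\eta$ is $w(|F|^2-2f'^TF)$, which is affine in $f'$. Expand any of its first or second derivatives in $\eta$ about $(f_0,f_0')$. After an integration by parts, the linear terms are $O(\|e\|_{-1})$. The remainder is
$$O(\|e\|^2+\|e\|\|e'\|)=O_P(k\lambda_n)=o_P(n^{-1/2}).$$

(b) Put $\rho_\eta=F(t,f,\eta)-F(t,f_0,\eta)-A_\eta e$, so that $|\rho_\eta|+|\nabla_\eta\rho_\eta|\lesssim|e|^2$. On $\Theta_0$ the residual $f'-F(t,f,\eta)$ equals $e'-A_\eta e-\rho_\eta$. For a symmetric matrix function $S$,
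$$-2\int w\,e'^TSe=\int e^T(wS)'e.$$
Applying this to the symmetric part of $A_\eta$ gives the expansion, with
$$\varrho(\eta)=\int w\big(|\rho_\eta|^2-2\rho_\eta^T(e'-A_\eta e)\big).$$
By (7.5),
$$|\varrho|+|\nabla\varrho|\lesssim\|e\|_\infty\|e\|\|e\|_{H^1}=O_P(k^{3/2}\lambda_n^{3/2}).$$
This is $o_P(\lambda_nk^{-1/2})$ because $k^5\ll n$.

(c) Substitute $e=h_n+\sqrt{\lambda_n/k}\,(\zeta+r)$ from (7.4). After division by $\lambda_n$, the terms containing $h_n$ are $O_P(\delta_n\lambda_n^{-1/2})$. The other terms containing $r$ are bounded by a multiple of $k^{-1}\|r\|(\|\zeta\|+\|r\|)=o_P(k^{-1/2})$. What remains is $k^{-1}\int\zeta^TM\zeta$, whose mean is $\int\mathrm{tr}M/q+O(k^{-1})$ by Lemma 1(b).

(d) Make the same substitution. In the terms containing $h_n$, integrate by parts where necessary so that no derivative falls on $\zeta+r$. These terms are then $O_P(\delta_n\lambda_n^{1/2})=o_P(\nu_n)$. The other terms containing $r$ are bounded by a multiple of
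$$\lambda_n\|r\|_{(k)}\big(\|\zeta\|_{(k)}+\|r\|_{(k)}\big)=o_P(\lambda_n\sqrt k).$$
What remains is $\nu_n\mathbb A_n(K)$. ∎
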